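\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normf}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\normh}[1]{\|#1\|_{\mathrm{H},2}}
\newcommand{\sval}{\mathfrak{s}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\azero}{\boldsymbol{\alpha}_0}
\newcommand{\ainf}{\boldsymbol{\alpha}_\infty}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
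\newtheorem{definition}[theorem]{Definition}

\title{The Price of Bounded Mass in Approximate Minimization\\ of Weighted Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating the singular value automaton of a series $f$ to $r$ states gives an
$\ell^2$ error of at most $\tau_r(f)$, the Euclidean norm of the discarded Hankel
singular values. Balle, Panangaden and Precup introduced this method for
absolutely convergent series, such as probability distributions. Its guarantee
does not control the total mass of the output. We show that controlling the mass
as well can cost exponentially many states, whatever algorithm is used.

Fix $1\le p<2$. Given a real function $f$ supported on strings of length at most
$T$, we ask for a weighted automaton computing $h$ with
$\norm{f-h}_2\le K\tau_r(f)$ and $\norm{h}_p\le K\norm{f}_p$. For an absolute
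constant $c>0$ and all large $r$ we prove the following.
(1) Over two letters and for $T\ge r^{250}$, more than $T^{cr}$ states can be
necessary, even if $K=2^{T^c}$. For probability distributions $f$ we obtain the
bound $T^{c\sqrt r}$.
(2) Over any fixed alphabet, $T^{O(r)}$ states suffice with $K=4$. The worst case
for signed functions is therefore $T^{\Theta(r)}$ when $T\ge r^{250}$.
(3) There is a distribution on binary strings whose truncation to $r$ states has
relative $\ell^2$ error at most $2^{-r^c}$, while every distribution computed by a
weighted automaton with at most $2^{r^c}$ states has relative $\ell^2$ error at
least $1-2^{-r^c}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate minimization replaces a weighted finite automaton (WFA) by a smaller
one computing nearly the same function. If the original computes a probability
distribution, one would like the replacement to compute a distribution too, or at
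least a function $h$ whose \emph{mass} $\norm{h}_1=\sum_x|h(x)|$ is not much larger
than one. This paper measures the cost of the second, weaker requirement when the
error is measured in $\ell^2$. Write $\tau_r(f)$ for the Euclidean norm of the
Hankel singular values of $f$ after the $r$th. If the mass is unconstrained, $r$
states achieve error $\tau_r(f)$. The contributions are
\begin{itemize}
\item Functions $f$ on binary strings of length at most $T$, for large $r$ and
$T\ge r^{250}$, for which error $O(\tau_r(f))$ and mass $O(\norm{f}_1)$ together
require $T^{\Omega(r)}$ states, and distributions for which they require
$T^{\Omega(\sqrt r)}$ states.
\item Distributions that $r$ states approximate with vanishing relative error, but
for which every automaton with at most $2^{r^c}$ states and mass at most $2^{r^c}$
has relative error tending to one.
\item A construction that meets both requirements with $T^{O(r)}$ states, for
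every function on strings of length at most $T$ over a fixed alphabet.
\end{itemize}
The same results hold when the mass is replaced by the $\ell^p$ norm, measured
relative to that of $f$, for any fixed $1\le p<2$. At $p=2$ the constraint costs
no additional states.

Balle, Panangaden and Precup \cite{bpp15} defined the singular value automaton
(SVA) of an absolutely convergent rational series, and bounded the $\ell^2$ error
of truncating it. Their main examples are distributions, and their main motivation
is spectral learning with fewer states than the target has. Their bound contains a
constant depending on $f$. The journal version \cite{bpp19} extends the SVA to
square-summable series and improves the bound to $\tau_r(f)$, which is the
benchmark we use. Later work found optimal approximations in the spectral norm over
one letter \cite{blppr21} and studied the extension to larger alphabets
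\cite{lpr22}. None of these guarantees bounds the mass of the output by that of
the input. Yet such a bound is what keeps the output from assigning enormous weight
to a set of strings, so it is a natural improvement to seek.

The closest negative result we know is due to Kulesza, Rao and Singh \cite{krs14}.
They show that low-rank spectral learning can make arbitrarily large prediction
errors although the omitted singular values are arbitrarily small; guarantees for
a weighted loss were later given in \cite{kjs15}. Those examples concern a
particular algorithm, whereas our lower bounds apply to every small automaton. A
different line of work separates representations with signed and with nonnegative
weights \cite{de08,glasser19}, and many such separations disappear under a fixed
additive error \cite{dkn20}. Our lower bounds allow signed weights and signed
values, and Theorem~\ref{thm:relative} tolerates relative error close to one.

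The idea is as follows. Let $g$ be a product of many copies of a function $G$
computed by a small WFA. Almost all of the $\ell^2$ norm of $g$ lies on typical
strings, while its mass comes from the far more numerous strings on which it is
much smaller. Erasing the small values produces a function $f$ that is close to $g$
and has much less mass. To do the same, an automaton must distinguish large values
of $g$ from small ones, and so must in effect add up $\log|G|$ over the copies. We
choose $G$ so that the functions $G|G|^{iy}$, which are the Fourier modes of this
task, have large approximate rank. An interpolation inequality then converts a
small loss in each copy into an exponential increase in mass.

Several ingredients are classical. We use the analytic family from the proof of the
Riesz--Thorin theorem, Hirschman's refinement of the three lines theorem
\cite{hirschman}, typical sets from information theory, and the flat spectrum of
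Fourier matrices as it is used for the inner product function in communication
complexity \cite{kn97}. The question itself is an analogue, for rank constraints,
of $K$-closedness in interpolation theory \cite{pisier92}. The upper bound uses
the standard approximation of convex bodies by polytopes. It is close in spirit to
the work of Bailly and Denis \cite{bd11}, who use redundant states to make absolute
convergence visible in the weights.

Section~\ref{sec:background} fixes notation and states the results we quote.
Section~\ref{sec:blocks} constructs $G$. The lower bounds are proved in
Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}, with one
lemma deferred to Appendix~\ref{sec:appendix}. Section~\ref{sec:discuss} examines
the hypotheses and the size of the examples, and Section~\ref{sec:conclusion}
lists what remains open.

\section{Background}\label{sec:background}

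\subsection{Notation for Matrices}

Matrices may be complex and countably infinite. For a matrix $\mat M$ of finite
Frobenius norm, let $\dist_N(\mat M)$ be its Frobenius distance from the matrices
of rank at most $N$. By the Eckart--Young theorem, this is the Euclidean norm of
the singular values of $\mat M$ after the $N$th. It does not increase on passing to
a submatrix, it is $1$-Lipschitz for the Frobenius norm, and it satisfies
$\dist_N(\mat R\mat M)\le\normop{\mat R}\dist_N(\mat M)$. If $\rank(\mat Y)\le N$,
then projecting $\mat M$ on the line spanned by the conjugate of $\mat Y$ gives
\begin{equation}\label{eq:overlap}
\Big|\sum_{u,v}\mat M(u,v)\mat Y(u,v)\Big|^2
\le\big(\normf{\mat M}^2-\dist_N(\mat M)^2\big)\normf{\mat Y}^2\enspace.
\end{equation}

For real $z\ne0$ and complex $w$, the \emph{signed power} is
$z\pw{w}=\sgn(z)|z|^w$, and we set $0\pw{w}=0$. It is multiplicative in $z$, and we
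apply it entrywise to matrices and functions. Logarithms are natural.

\subsection{Weighted Automata, Hankel Matrices, and Truncation}

Let $\Sigma$ be an alphabet with $k$ letters and let $\lambda$ be the empty string.
A WFA with $n$ states consists of $\azero,\ainf\in\R^n$ and matrices
$\mat A_\sigma\in\R^{n\times n}$ for $\sigma\in\Sigma$. It computes the function
$x_1\cdots x_t\mapsto\azero^\top\mat A_{x_1}\cdots\mat A_{x_t}\ainf$. Such a
function $f$ is called \emph{rational}, and $\rank(f)$ is the least number of
states needed to compute it. This number equals the rank of the Hankel matrix
$\mat H_f(u,v)=f(uv)$.

Powers of a function refer to the Cauchy product
$(fg)(x)=\sum_{uv=x}f(u)g(v)$. The usual constructions \cite{br11} give, for
$t\ge1$ and $f(\lambda)=0$,
\begin{equation}\label{eq:star}
\rank(f^t)\le t\rank(f)\enspace,\qquad
\rank\Big(\sum_{i\ge0}f^i\Big)\le\rank(f)+1\enspace.
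\end{equation}

We write $\norm{f}_p$ for the norm of $\ell^p(\sstar)$, and
\[
\normh{f}^2=\normf{\mat H_f}^2=\sum_x(|x|+1)f(x)^2\enspace.
\]
Thus $\norm{f}_2\le\normh{f}$. A rational $f\in\ell^2$ of rank $n$ has Hankel
singular values $\sval_1\ge\dots\ge\sval_n>0$, and we put
$\tau_r(f)=(\sum_{i>r}\sval_i^2)^{1/2}$. By the Eckart--Young theorem,
\begin{equation}\label{eq:ey}
\tau_r(f)\le\normh{f-g}\qquad\text{whenever }\rank(g)\le r\enspace.
\end{equation}

\begin{theorem}[{\cite[Section 7]{bpp19}}]\label{thm:bpp}
Let $f\in\ell^2$ be rational and $1\le r<\rank(f)$. The function $\hat f$ computed
by truncating the SVA of $f$ to $r$ states satisfies
$\norm{f-\hat f}_2\le\tau_r(f)$.
\end{theorem}

\subsection{An Inequality on the Strip}

\begin{theorem}[{\cite{hirschman}; see \cite[Lemma 1.3.8]{grafakos}}]\label{thm:hirschman}
Let $F$ be bounded and continuous on the strip $0\le\re z\le1$ and holomorphic in
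its interior. For $0<\theta<1$,
\[
\log|F(\theta)|\le\int_\R P_0(y)\log|F(iy)|\,dy+\int_\R P_1(y)\log|F(1+iy)|\,dy
\enspace,
\]
where the kernels
\[
P_0(y)=\frac{\sin\pi\theta}{2(\cosh\pi y-\cos\pi\theta)}\enspace,\qquad
P_1(y)=\frac{\sin\pi\theta}{2(\cosh\pi y+\cos\pi\theta)}
\]
have integrals $1-\theta$ and $\theta$ respectively.
\end{theorem}

For the rest of the paper we fix $1\le p<2$ and put $\beta=2/p-1\in(0,1]$. The case
of mass is $p=\beta=1$.

\section{Small Automata with Powers of Large Rank}\label{sec:blocks}

In this section and the next, $\Sigma=\{0,1\}$. We build a function of small rank
whose non-real signed powers are at a noticeable distance from all matrices of
exponentially larger rank.

\subsection{Hard Blocks}

Encode a string $b=b_1\cdots b_n$ as $\bar b=0b_10b_2\cdots0b_n1$. The set $\cU$ of
all such words is a prefix code, so every string has at most one factorization into
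words of $\cU$. A \emph{block} is a function $G:\sstar\to\R$ supported on $\cU^2$
with $\norm{G}_2=1$. We also regard it as a matrix indexed by $\cU\times\cU$. Its
power $G^t$ is supported on $\cU^{2t}$, where
\[
G^t(u_1v_1\cdots u_tv_t)=G(u_1,v_1)\cdots G(u_t,v_t)\enspace.
\]
In particular, the powers of $G$ have disjoint supports and $\ell^2$ norm one.

\begin{definition}
Let $N$ and $M$ be positive integers. A block $G$ is \emph{$(N,M)$-hard} if
\begin{enumerate}
\item[(H1)] $|G(x)|\le2^{-|x|/4}$ for all $x$;
\item[(H2)] $\sum_x|G(x)|^{2-1/M}\le2$;
\item[(H3)] $\dist_N(G\pw{w})^2\ge1/M$ whenever $1\le\re w\le1+1/M$ and
$\beta\le|\im w|\le4\beta$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:block}
There is $q_0$, depending only on $p$, with the following property. Let
$m\in\{1,2\}$, let $d\ge1$ be an integer, and let $q\ge\max\{q_0,4d\}$ be a power
of two. Then there is a $(q^d/2,\,q^{24})$-hard block of rank at most
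$4(d+4)^m+1$. If $m=2$, this block is nonnegative.
\end{theorem}

The proof uses the fact that translates of a non-real power can be combined, with
bounded coefficients, into an approximate additive character.

\begin{lemma}\label{lem:translates}
There are $C_0$ and $q_1$, depending only on $p$, with the following property. Let
$m\in\{1,2\}$, let $w$ belong to
\[
\Omega=\{w:\ 1\le\re w\le2,\ \beta\le|\im w|\le4\beta\}\enspace,
\]
and put $\phi(n)=(n^m)\pw{w}$. For every power of two $q\ge q_1$ there are a
primitive $q$th root of unity $\omega$ and coefficients $c_y$ with $|c_y|\le C_0$
such that
\[
\Big|\sum_{-q^3/2\le y<q^3/2}c_y\,\phi(n-y)-\omega^n\Big|\le\frac14
\qquad\text{for all integers }0\le n\le q^3/4\enspace.
\]
\end{lemma}
\begin{proof}
Consider the sixth difference $\psi(n)=\sum_{j=0}^6(-1)^j\binom6j\phi(n-j)$. For
$|n|\ge12$ it is an average of the sixth derivative of $\phi$ over $[n-6,n]$. Since
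$\re(mw)\le4$, we have $|\psi(n)|\le C_1/(1+n^2)$ for all $n\in\Z$, uniformly in
$w\in\Omega$. Hence $\hat\psi(w,\omega)=\sum_n\psi(n)\omega^{-n}$ is continuous on
the product of $\Omega$ and the unit circle.

For no $w\in\Omega$ does $\psi$ vanish identically. Otherwise $\phi$ would agree
with a polynomial on $\Z$, and $\phi(n)/|\phi(n)|=\exp(im\im(w)\log n)$ would
converge as $n\to+\infty$, which it does not. By compactness there is $c_1>0$ such
that $\max_\omega|\hat\psi(w,\omega)|\ge2c_1$ for all $w\in\Omega$ and both values
of $m$. Every point of the circle is within $2\pi/q$ of a primitive $q$th root of
unity. So for large $q$, uniform continuity provides such a root $\omega$ with
$|\hat\psi(w,\omega)|\ge c_1$.

We now start from the identity
\[
\omega^n=\frac1{\hat\psi(w,\omega)}\sum_{y\in\Z}\omega^y\psi(n-y)
\]
and keep the terms with $|y|\le q^3/3$. For $0\le n\le q^3/4$ the omitted terms have
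$|n-y|>q^3/12$, so they contribute at most $1/4$ when $q$ is large. Expanding
$\psi$ in the remaining terms gives the required sum, with $C_0=64/c_1$.
\end{proof}

\subsection{Construction of a Hard Block}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Write $q=2^\ell$ and $L=(d+3)\ell$. For large $q_0$ we have $64\le L\le q^2$. Put
$N=q^d/2$ and $M=q^{24}$.

Associate with each string $b$ a vector $\xi(b)\in[0,q)^{d+3}$, by $\xi(\lambda)=0$
and
\[
\xi(b\sigma)=\big(\xi_2(b),\dots,\xi_{d+3}(b),\ (\xi_1(b)+q\sigma)/2\big)\enspace.
\]
After $L$ steps each coordinate has received $\ell$ binary digits. Thus $\xi$ is a
bijection from $\Sigma^L$ to $\{0,\dots,q-1\}^{d+3}$. Let $\xi'(b')$ be the value of
$\xi$ on the reversal of $b'$, and define
\begin{align*}
y(b)&=\xi_{d+1}(b)+q\,\xi_{d+2}(b)+q^2\xi_{d+3}(b)-q^3/2\enspace,\\
s(b,b')&=q^{-3}\Big(\sum_{j=1}^d\xi_j(b)\,\xi'_j(b')-y(b)\Big)\enspace,\\
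G(\bar b,\bar b')&=Z^{-1/2}\kappa^{|b|+|b'|}\,s(b,b')^m\enspace.
\end{align*}
Here $\kappa=((1-1/L)/2)^{1/2}$, and $Z$ is chosen so that $\norm{G}_2=1$. Clearly
$G\ge0$ if $m=2$. Since $d\le q/4$, we have $|s|\le1$. Moreover
$s(\lambda,b')=1/2$ and $\sum_b\kappa^{2|b|}=L$. It follows that
\[
4\le L/16\le Z\le L^2\enspace.
\]

\emph{Rank.} The update of $\xi$ is affine. Hence there are square matrices
$\mat B_0,\mat B_1,\mat C$ of size $d+4$ and a vector $\mat e$ such that
\[
s(b,b')=\mat e^\top\mat B_{b_1}\cdots\mat B_{b_{|b|}}\,\mat C\,
\mat B_{b'_1}^\top\cdots\mat B_{b'_{|b'|}}^\top\,\mat e\enspace.
\]
Kronecker squares give the same kind of expression for $s^2$. The language $\cU^2$
is recognized by a partial deterministic automaton with two states for each code
word and one final state. Attach a space of dimension $(d+4)^m$ to each of the
first four states and a scalar to the last. Placing the matrices above and the
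scalar factors on the transitions yields a WFA for $G$ of the stated size.

\emph{Condition (H1).} If $n=|b|+|b'|$, then $x=\bar b\bar b'$ has length $2n+2$ and
$|G(x)|\le2^{-1-n/2}\le2^{-|x|/4}$.

\emph{Condition (H2).} Since $\kappa^2\ge1/e$, we have
$2\kappa^{2-1/L}\le e^{-1/(2L)}$, and therefore
\[
\sum_x|G(x)|^{2-1/L}\le\Big(\sum_{n\ge0}e^{-n/(2L)}\Big)^2\le9L^2\enspace.
\]
Jensen's inequality for the probability weights $G(x)^2$ now gives
$\sum_x|G(x)|^{2-1/M}\le(9L^2)^{L/M}\le2$.

\emph{Condition (H3).} Fix $w$ as in (H3), and take $\phi$, $\omega$ and $c_y$ from
Lemma~\ref{lem:translates}. Consider the submatrix of $G\pw{w}$ with $|b|=|b'|=L$.
Its rows correspond to the pairs $(\mat u,y)$, where
$\mat u\in\{0,\dots,q-1\}^d$ and $y$ is an integer with $-q^3/2\le y<q^3/2$. Its
columns correspond to the vectors $\mat v\in\{0,\dots,q-1\}^d$, each repeated $q^3$
times. The submatrix equals $K^w\boldsymbol\Phi$, where
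\[
\boldsymbol\Phi\big((\mat u,y),\mat v\big)=\phi(\mat u^\top\mat v-y)\enspace,
\qquad K=Z^{-1/2}\kappa^{2L}q^{-3m}\enspace.
\]
We have $\kappa^{2L}\ge q^{-d-3}/4$ and $Z^{1/2}\le q^2$, so
$q^{-d-11}/4\le K\le1$. Thus $K^{1/M}\ge1/2$ and $|K^w|\ge q^{-d-11}/8$.

Let $\mat R$ be the matrix that, for each $\mat u$, adds up the rows $(\mat u,y)$
with coefficients $c_y$. Then $\normop{\mat R}\le C_0q^{3/2}$. Since
$0\le\mat u^\top\mat v\le q^3/4$, each entry of $\mat R\boldsymbol\Phi$ is within
$1/4$ of the corresponding entry of the $q^d\times q^{d+3}$ matrix
$\mat F(\mat u,\mat v)=\omega^{\mat u^\top\mat v}$. The rows of $\mat F$ are
orthogonal and have squared norm $q^{d+3}$. Consequently
\[
C_0q^{3/2}\dist_N(\boldsymbol\Phi)
\ge\dist_N(\mat F)-\normf{\mat R\boldsymbol\Phi-\mat F}
\ge\Big(\frac1{\sqrt2}-\frac14\Big)q^{d+3/2}\enspace.
\]
This gives $\dist_N(G\pw{w})\ge q^{-11}/(32C_0)\ge q^{-12}$ when $q_0$ is large.
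\end{proof}

\section{Lower Bounds for Approximate Minimization}\label{sec:lower}

We can now state the two lower bounds. In both, $c>0$ is an absolute constant and
$r_0$ depends only on $p$. The proofs give $c=1/1250$; we have not optimized the
numerical exponents.

\begin{theorem}\label{thm:main}
Let $r\ge r_0$ and $T\ge r^{250}$. Call a rational function $h$ \emph{admissible}
for $f$ if
\begin{equation}\label{eq:admissible}
\norm{f-h}_2\le2^{T^c}\tau_r(f)\qquad\text{and}\qquad
\norm{h}_p\le2^{T^c}\norm{f}_p\enspace.
\end{equation}
\begin{enumerate}
\item[(a)] There is a real function $f$ supported on $\{0,1\}^{\le T}$ for which
every admissible $h$ has $\rank(h)>T^{cr}$.
\item[(b)] There is a probability distribution $f$ on $\{0,1\}^{\le T}$ for which
every admissible $h$ has $\rank(h)>T^{c\sqrt r}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:relative}
For every $r\ge r_0$ there is a probability distribution $f$ on $\{0,1\}^{\le r}$
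with the following properties.
\begin{enumerate}
\item[(a)] Some nonnegative $g$ of rank at most $r$ satisfies
$\tau_r(f)\le\normh{f-g}\le2^{-r^c}\norm{f}_2$.
\item[(b)] Every $h$ with $\rank(h)\le2^{r^c}$ and
$\norm{h}_p\le2^{r^c}\norm{f}_p$ satisfies
$\norm{f-h}_2\ge(1-2^{-r^c})\norm{f}_2$.
\end{enumerate}
\end{theorem}

These functions have finite support. They are therefore absolutely convergent
rational series, as required in \cite{bpp15}, and the distributions among them are
computed by probabilistic automata. Nothing is assumed about the signs or the
support of $h$. For $p=1$, the norm conditions in Theorem~\ref{thm:main}(b) and
Theorem~\ref{thm:relative}(b) hold for every distribution $h$. Thus SVA truncation
approximates the distribution of Theorem~\ref{thm:relative} almost perfectly, while
no small automaton computing a distribution does noticeably better than the zero
function.

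\subsection{An Interpolation Inequality for Functions of Small Rank}

Write $h_t$ for the restriction of $h$ to $\cU^{2t}$. We first show that the losses
expressed by \eqref{eq:overlap} multiply over consecutive blocks.

\begin{lemma}\label{lem:product}
Let $\Gamma$ be a complex matrix indexed by $\cU\times\cU$ with
$\normf{\Gamma}<\infty$, and put
$\mu=(\normf{\Gamma}^2-\dist_N(\Gamma)^2)^{1/2}$. If $h\in\ell^2$ has rank at most
$N$, then
\[
\Big|\sum_{u_1,v_1,\dots,u_t,v_t\in\cU}h(u_1v_1\cdots u_tv_t)
\prod_{j=1}^t\Gamma(u_j,v_j)\Big|\le\mu^t\norm{h_t}_2\enspace.
\]
\end{lemma}
\begin{proof}
Call a square-summable complex array on $\cU^{2t}$ \emph{thin} if, for each
$0<j<2t$, it has rank at most $N$ as a matrix indexed by
$\cU^j\times\cU^{2t-j}$. The array $h_t$ is thin, because these matrices are
submatrices of $\mat H_h$.

Given a thin array $A$, define $A'(x)=\sum_{u,v}\Gamma(u,v)A(u,v,x)$ for
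$x\in\cU^{2t-2}$. Each slice $A(\cdot,\cdot,x)$ has rank at most $N$. Applying
\eqref{eq:overlap} to the slices gives $\norm{A'}_2\le\mu\norm{A}_2$. The rows of
$A'$ at position $j$ are pointwise limits of linear combinations of the rows of $A$
at position $j+2$. A finite-dimensional space of functions is closed under
pointwise limits, so $A'$ is thin. Repeating this step $t$ times proves the lemma.
\end{proof}

Now let $G$ be an $(N,M)$-hard block with $M\ge10^5$, and set
\[
\eta=\sum_xG(x)^2\log\frac1{|G(x)|}\enspace,\qquad
\theta=M^{-4}\enspace,\qquad\gamma=\frac1{1000M}\enspace.
\]
If $x$ is drawn with probability $G(x)^2$, the variable $X=\log(1/|G(x)|)$ is
nonnegative and has mean $\eta$. Condition (H2) says that $\E e^{X/M}\le2$, so
$\eta\le M$. The inequalities $e^z\le1+z+z^2e^{|z|}/2$ and
$X^2\le8M^2e^{X/(2M)}$ give
\begin{equation}\label{eq:mgf}
\sum_x|G(x)|^{2-\vartheta}=\E e^{\vartheta X}
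\le\exp(\vartheta\eta+8M^2\vartheta^2)
\qquad\text{for }|\vartheta|\le\frac1{2M}\enspace.
\end{equation}

The typical values of $|G^t|$ are about $e^{-\eta t}$, and keeping only those leaves
a function of $\ell^p$ norm about $e^{\beta\eta t}$. The next lemma is the key step.
It shows that functions of small rank need a strictly larger exponential rate.

\begin{lemma}\label{lem:interpolation}
If $h\in\ell^p$ has rank at most $N$, then for every $t\ge1$,
\[
|\langle h,G^t\rangle|\le\norm{h_t}_2^{1-\theta}
\Big(e^{-(\beta\eta+\gamma)t}\norm{h}_p\Big)^\theta\enspace.
\]
\end{lemma}
\begin{proof}
Put $a=1/(1-\beta\theta)$, so that $0<a-1=a\beta\theta\le2\theta$. Let
$W=\sum_x|G(x)|^{2a}\le1$, and define
\[
F(z)=\sum_{x\in\cU^{2t}}h(x)\,G^t(x)\pw{a(1-\beta z)}\enspace.
\]
On the closed strip, each nonzero term has modulus at most
$|h(x)|\,|G^t(x)|^{a(1-\beta)}$. Since $1-1/p=(1-\beta)/2$, H\"older's inequality
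bounds the sum of these quantities by $\norm{h}_pW^{t(1-\beta)/2}$. Hence $F$
satisfies the hypotheses of Theorem~\ref{thm:hirschman}. We have
$F(\theta)=\langle h,G^t\rangle$, and for all real $y$,
\[
|F(1+iy)|\le\norm{h}_p\,W^{t(1-\beta)/2}\enspace,\qquad
|F(iy)|\le\norm{h_t}_2\,W^{t/2}\enspace.
\]

The second bound can be improved when $1\le y\le2$. The exponent
$w=a(1-i\beta y)$ then lies in the range of (H3). Lemma~\ref{lem:product} applies
to $\Gamma=G\pw{w}$ with $\mu^2\le W-1/M\le We^{-1/M}$, and yields
\[
|F(iy)|\le\norm{h_t}_2\,W^{t/2}e^{-t/(2M)}\enspace.
\]
On this interval $P_0(y)\ge\theta/\cosh(2\pi)\ge\theta/268$. Since
$(1-\theta)+\theta(1-\beta)=1/a$, Theorem~\ref{thm:hirschman} gives
\[
|F(\theta)|\le\norm{h_t}_2^{1-\theta}\,\norm{h}_p^\theta\,W^{t/(2a)}
\exp\Big(-\frac{\theta t}{536M}\Big)\enspace.
\]
Finally, \eqref{eq:mgf} with $\vartheta=-2(a-1)$ shows that
$W^{1/(2a)}\le\exp(-\beta\theta\eta+32M^2\theta^2)$. The lemma follows because
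$1/(536M)-32M^2\theta\ge\gamma$ for $M\ge10^5$.
\end{proof}

\subsection{Erasing the Small Values}

Set $t=M^7$, and define $\rho>0$ by
\[
\rho^{2-\theta}\sum_x|G(x)|^{2-\theta}=1-1/t\enspace.
\]
The sum is at least one, so $\rho<1$.

\begin{proposition}\label{prop:erase}
Let $G$ be an $(N,M)$-hard block, where $M$ exceeds a suitable absolute constant.
Let $g$ be either $(\rho G)^t$ or $\sum_{j\ge0}(\rho G)^j$. Then there is a nonzero
function $f$ such that
\begin{enumerate}
\item[(i)] $f$ is supported on $\Sigma^{\le M^9}$, and $f(x)\in\{0,g(x)\}$ for all $x$;
\item[(ii)] $\normh{f-g}\le4^{-M}\rho^t$;
\item[(iii)] if $\rank(h)\le N$ and $\norm{h}_p\le4^M\norm{f}_p$, then
$\norm{g-h}_2\ge(1-4^{-M})\rho^t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both choices of $g$ agree with $\rho^tG^t$ on $\cU^{2t}$. By (H1) and the
definition of $\rho$, both satisfy
\begin{equation}\label{eq:gfacts}
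|g(x)|\le2^{-|x|/4}\enspace,\qquad
\norm{g}_2^2\le\sum_x|g(x)|^{2-\theta}\le t\enspace.
\end{equation}
We have $(1-1/t)^t\ge1/4$, $2/(2-\theta)\le1+\theta$, and $M^2\theta^2t=M$. So
\eqref{eq:mgf} gives
\begin{equation}\label{eq:rho}
\rho^{2t}\ge\Big(\tfrac14e^{-\theta\eta t-8M}\Big)^{1+\theta}
\ge\tfrac1{16}e^{-\theta\eta t-10M}\enspace.
\end{equation}
Let $J=(\eta+\gamma/4)t$, and note that $1/\theta\le J\le2M^8$. Define
\[
f(x)=\begin{cases}g(x)&\text{if }|g(x)|\ge e^{-J},\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:gfacts}, $|x|\le6\log(1/|g(x)|)$ on the support of $g$. Since
$6J\le M^9$, this proves (i).

Suppose that $g(x)\ne0$ has been erased, and let $J_x=\log(1/|g(x)|)>J$. The
function $ze^{-\theta z}$ decreases for $z\ge1/\theta$, so
\[
|x|+1\le7J_x\le7Je^{-\theta J}|g(x)|^{-\theta}\enspace.
\]
Now $\theta J=\theta\eta t+M^2/4000$. Using \eqref{eq:gfacts} and \eqref{eq:rho} we
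obtain, for large $M$,
\[
\normh{f-g}^2\le7Jt\,e^{-\theta J}
\le112Jt\,e^{10M-M^2/4000}\rho^{2t}\le16^{-M}\rho^{2t}\enspace.
\]
This proves (ii). It also shows that $f\ne0$, because $\norm{g}_2\ge\rho^t$.

For (iii), observe that $\norm{f}_p^p\le e^{(2-p)J}\norm{g}_2^2$. Therefore
\[
\norm{f}_p\le te^{\beta J}\le te^{(\beta\eta+\gamma/4)t}\enspace.
\]
Since $\theta\eta t\le M^4$, inequality \eqref{eq:rho} gives
$\rho^{-t}\le4e^{M^4}$. In contrast, $\gamma t/4=M^6/4000$. For large $M$, the
function $h'=\rho^{-t}h$ thus satisfies
\[
\norm{h'}_p\le4^{M+1}te^{M^4}e^{(\beta\eta+\gamma/4)t}
\le e^{(\beta\eta+\gamma/2)t}\enspace.
\]
Put $z=\norm{h'_t}_2$ and $\varepsilon=e^{-\theta\gamma t/2}=e^{-M^2/2000}$.
Lemma~\ref{lem:interpolation} gives
$|\langle h',G^t\rangle|\le\varepsilon z^{1-\theta}\le\varepsilon\max\{1,z\}$.
Restricting to $\cU^{2t}$, we conclude that
\[
\rho^{-2t}\norm{g-h}_2^2\ge1+z^2-2\varepsilon\max\{1,z\}
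\ge1-2\varepsilon\ge(1-4^{-M})^2\enspace.\qedhere
\]
\end{proof}

\subsection{Proofs of the Lower Bounds}

All the inequalities in the two theorems are homogeneous. When a distribution is
required, it therefore suffices to produce a nonzero nonnegative function and
rescale.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=1$ for part (a) and $m=2$ for part (b). Let $q$ be the largest power of two
with $q^{216}\le T$, and let $d$ be the largest integer with $4(d+4)^m+2\le r$. For
large $r_0$ we have $d\ge r^{1/m}/5$ and
\[
q/2\ge T^{1/250}\ge r\ge\max\{q_0,4d\}\enspace.
\]
Theorem~\ref{thm:block} provides an $(N,M)$-hard block $G$ with
\[
N=q^d/2\ge T^{d/250}\ge T^{cr^{1/m}}\enspace,\qquad
M=q^{24}\ge T^c\enspace,\qquad M^9\le T\enspace.
\]
Let $g=\sum_{j\ge0}(\rho G)^j$, which has rank at most $r$ by \eqref{eq:star}. Take
$f$ from Proposition~\ref{prop:erase}. It is supported on $\Sigma^{\le T}$, and it
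is nonnegative if $m=2$. By \eqref{eq:ey} and (ii), $\tau_r(f)\le4^{-M}\rho^t$.

If $\rank(h)\le N$ and $\norm{h}_p\le2^{T^c}\norm{f}_p$, then (ii) and (iii) give
\[
\norm{f-h}_2\ge(1-2\cdot4^{-M})\rho^t>2^{-M}\rho^t\ge2^{T^c}\tau_r(f)\enspace.
\]
So no function of rank at most $N$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Let $q$ be the largest power of two with $q^{216}\le r$. Apply
Theorem~\ref{thm:block} with $m=2$ and $d=q/4$. For large $r_0$ we have
$M\ge q\ge r^c$ and $N=q^{q/4}/2\ge2^{r^c}$. This time let $g=(\rho G)^t$. It is
nonnegative, its $\ell^2$ norm is $\rho^t$, and by \eqref{eq:star} its rank is at
most $M^7(4(d+4)^2+1)\le M^9\le r$.

The function $f$ of Proposition~\ref{prop:erase} is nonnegative, is supported on
$\Sigma^{\le r}$, and satisfies $(1-4^{-M})\rho^t\le\norm{f}_2\le\rho^t$. Hence
$\normh{f-g}\le2^{-M}\norm{f}_2$, which together with \eqref{eq:ey} proves (a). For
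$h$ as in (b), parts (ii) and (iii) give
\[
\norm{f-h}_2\ge(1-2\cdot4^{-M})\rho^t\ge(1-2^{-M})\norm{f}_2\enspace.\qedhere
\]
\end{proof}

\section{An Upper Bound}\label{sec:upper}

We return to an arbitrary alphabet with $k$ letters. Throughout this section
$r,T\ge1$, and $C$ is an absolute constant.

\begin{theorem}\label{thm:upper}
Let $f$ be supported on $\Sigma^{\le T}$, and let $g\in\ell^2$ have rank at most $r$.
\begin{enumerate}
\item[(a)] There is a function $h$ supported on $\Sigma^{\le T}$, of rank at most
$(CT)^{r+3}\log(2k)$, such that
\[
\norm{f-h}_2\le3\norm{f-g}_2\qquad\text{and}\qquad\norm{h}_p\le4\norm{f}_p\enspace.
\]
\item[(b)] If $f$ is a distribution and $0<\zeta\le1$, there is a distribution $h$,
computed by a WFA with nonnegative weights and at most $(CT/\zeta)^{r+3}\log(2k)$
states, such that $\norm{f-h}_2^2\le\norm{f-g}_2^2+\zeta\norm{f}_2^2$.
\end{enumerate}
\end{theorem}

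By Theorem~\ref{thm:bpp} we can choose $g$ with $\norm{f-g}_2\le\tau_r(f)$. Part
(a) then matches Theorem~\ref{thm:main}(a) up to the constant in the exponent. Over
two letters, for $r\ge r_0$ and $T\ge r^{250}$, the worst-case number of states is
$T^{\Theta(r)}$ whenever the factor in \eqref{eq:admissible} is replaced by a number
between $4$ and $2^{T^c}$.

The construction rounds the state vector of $g$ at random to a finite set. A
\emph{randomized evaluator} has disjoint finite sets of states $Q_0,\dots,Q_T$, an
initial distribution on $Q_0$, and a real label on each state. For each letter and
each state in $Q_j$ with $j<T$, it has a distribution on $Q_{j+1}$. Let
$\tilde g(x)$ be the label of the random state reached on reading
$x\in\Sigma^{\le T}$.

For any $\pi:\R\to\R$, consider the function equal to $\E\,\pi(\tilde g(x))$ on
$\Sigma^{\le T}$ and to zero elsewhere. It is computed by a WFA on the same states,
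whose initial and transition weights are the given probabilities and whose final
weights are the values of $\pi$ on the labels.

\begin{lemma}\label{lem:rounding}
Let $\varphi:\R\to[0,\infty)$ be even and convex, vanish exactly at zero, and
satisfy $\varphi(az)\le a^2\varphi(z)$ for $a\ge1$. If $\rank(g)\le r$ and
$0<\zeta\le1$, there is a randomized evaluator with at most
$(CT/\zeta)^{r+3}\log(2k)$ states such that $\E\,\tilde g(x)=g(x)$ for $|x|\le T$ and
\[
\sum_{|x|\le T}\E\,\varphi(\tilde g(x))\le(1+\zeta)\sum_{|x|\le T}\varphi(g(x))
\enspace.
\]
\end{lemma}

The proof is in Appendix~\ref{sec:appendix}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All sums below are over $\Sigma^{\le T}$.

(a) Put $\varepsilon=\norm{f-g}_2$. If $\varepsilon=0$ or $f=0$, take $h=f$.
Otherwise let
\[
\varphi(z)=\min_{y\in\R}
\Big(\frac{|y|^p}{\norm{f}_p^p}+\frac{(z-y)^2}{\varepsilon^2}\Big)\enspace,
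\]
and let $\pi(z)$ be the minimizer. The function $\varphi$ is even, convex, and
positive away from zero. Replacing $y$ by $ay$ shows that
$\varphi(az)\le a^2\varphi(z)$ for $a\ge1$. The choice $y=f(x)$ shows that
$\sum_x\varphi(g(x))\le2$. Apply Lemma~\ref{lem:rounding} with $\zeta=1$, and let
$h(x)=\E\,\pi(\tilde g(x))$. By Jensen's inequality,
\[
\sum_x\Big(\frac{|h(x)|^p}{\norm{f}_p^p}+\frac{(g(x)-h(x))^2}{\varepsilon^2}\Big)
\le\sum_x\E\,\varphi(\tilde g(x))\le4\enspace.
\]
Hence $\norm{h}_p\le4\norm{f}_p$. The triangle inequality on $\Sigma^{\le T}$ gives
$\norm{f-h}_2\le3\varepsilon$.

(b) Replace $g$ by its scalar multiple closest to $f$, so that
$\norm{g}_2\le\norm{f}_2$. Lemma~\ref{lem:rounding} with $\varphi(z)=z^2$ bounds the
sum of the variances of the $\tilde g(x)$ by $\zeta\norm{f}_2^2$. Thus
\[
\sum_x\E(\tilde g(x)-f(x))^2\le\norm{f-g}_2^2+\zeta\norm{f}_2^2\enspace.
\]
By continuity there is a real $b$ such that $u(x)=\max\{\tilde g(x)-b,0\}$ satisfies
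$\sum_x\E\,u(x)=1$. Then $h=\E\,u$ is a distribution computed with nonnegative
weights. We have $(\tilde g-b-u)(u-f)\ge0$ pointwise, and $\sum_x\E(u-f)=0$. It
follows that $\sum_x\E[(\tilde g-u)(u-f)]\ge0$, and so
\[
\norm{f-h}_2^2\le\sum_x\E(u(x)-f(x))^2\le\sum_x\E(\tilde g(x)-f(x))^2\enspace.\qedhere
\]
\end{proof}

\section{Technical Discussions}\label{sec:discuss}

We first compare our problem with nearby ones that have small solutions. We then
express the lower bound in terms of the size of the input automaton.

\subsection{The Role of the Hypotheses}

The lower bounds do not extend to $p=2$. The scalar multiple of the SVA truncation
that is closest to $f$ has rank at most $r$, error at most $\tau_r(f)$, and $\ell^2$
norm at most $\norm{f}_2$. Two letters are also needed, since over one letter a
function supported on $\Sigma^{\le T}$ has rank at most $T+1$.

Asking only for finite mass is inexpensive. Setting $g$ to zero outside
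$\Sigma^{\le T}$ multiplies its rank by at most $T+1$ and does not increase its
error. In Theorem~\ref{thm:relative} this produces a nonnegative, finitely supported
approximation of rank at most $r(r+1)$ and relative error at most $2^{-r^c}$. The
obstacle in that example is therefore normalization: for $p=1$ the mass of this
approximation exceeds $2^{r^c}$.

Finally, our errors are compared with $\tau_r(f)$ or $\norm{f}_2$, and both are very
small compared with $\norm{f}_1$ in the examples. This cannot be avoided. If
$\norm{f}_1=1$, then keeping the values of modulus at least $\varepsilon^2$ gives
error at most $\varepsilon$ and mass at most one with $(T+1)/\varepsilon^2$ states.

\subsection{The Size of the Hard Instances}

The upper bound can be used to shrink the signed examples. This also lets us replace
$\tau_r(f)$ by the sum of the discarded singular values, the larger quantity that
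appears in \cite{bpp15}.

\begin{proposition}\label{prop:size}
In Theorem~\ref{thm:main}(a), one can take $f$ of rank $n\le T^{2r}$ and replace
$\tau_r(f)$ in \eqref{eq:admissible} by $\sval_{r+1}+\dots+\sval_n$. In particular,
every admissible $h$ then has rank greater than $n^{c/2}$.
\end{proposition}
\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}(a), and put $T_0=M^9\le T$
and $\Delta=4^{-M}\rho^t$. Apply Theorem~\ref{thm:upper}(a) to $f$ and $g$ with
length bound $T_0$. For large $r_0$ we obtain $f'$ of rank $n\le T_0^{2r}$ with
\[
\norm{f'}_p\le4\norm{f}_p\enspace,\qquad\norm{f'-g}_2\le4\Delta\enspace,\qquad
\normh{f'-g}\le(1+3\sqrt{T_0+1})\Delta\le T_0\Delta\enspace.
\]
Since $r\le q$, we have $T_0^{r+1}\le2^{M-2}$. By \eqref{eq:ey} and the
Cauchy--Schwarz inequality, the singular values of $f'$ satisfy
\[
2^M(\sval_{r+1}+\dots+\sval_n)\le2^M\sqrt n\,T_0\Delta\le\rho^t/4\enspace.
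\]
On the other hand, if $\rank(h)\le N$ and $\norm{h}_p\le2^M\norm{f'}_p$, then
Proposition~\ref{prop:erase}(iii) gives
$\norm{f'-h}_2\ge\rho^t-5\Delta>\rho^t/4$. So $f'$ has the required properties.
\end{proof}

Fixing $r=r_0$ and letting $T$ grow gives automata with arbitrarily many states $n$
for which the mass constraint raises the size of an approximation from a constant
to $n^{\Omega(1)}$.

\section{Conclusions and Future Work}\label{sec:conclusion}

The $\ell^2$ guarantee of SVA truncation cannot be combined with a bound on the mass
of the output at a polynomial cost in states. For signed functions on binary strings
of length at most $T$, with $r$ large and $T\ge r^{250}$, the worst-case cost is
$T^{\Theta(r)}$. For distributions, a superpolynomial cost remains even when the
relative error is allowed to be close to one.

Our bounds for distributions do not match: they are $T^{\Omega(\sqrt r)}$ and
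$T^{O(r)}$. The square root comes from squaring the block to make it nonnegative. A
nonnegative hard block of rank $O(d)$, with the other parameters as in
Theorem~\ref{thm:block}, would close the gap. We also do not know the best exponent
of $r$ in Theorem~\ref{thm:relative}. Finally, our blocks rely on cancellation
between paths, and it would be useful to know the cost when the $r$-state
approximation has nonnegative weights.

\begin{thebibliography}{99}

\bibitem{bd11}
R.~Bailly and F.~Denis.
Absolute convergence of rational series is semi-decidable.
\emph{Information and Computation}, 209(3), 2011.

\bibitem{blppr21}
B.~Balle, C.~Lacroce, P.~Panangaden, D.~Precup, and G.~Rabusseau.
Optimal spectral-norm approximate minimization of weighted finite automata.
In \emph{ICALP}, 2021. arXiv:2102.06860.

\bibitem{bpp15}
B.~Balle, P.~Panangaden, and D.~Precup.
A canonical form for weighted automata and applications to approximate minimization.
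In \emph{LICS}, 2015. arXiv:1501.06841.

\bibitem{bpp19}
B.~Balle, P.~Panangaden, and D.~Precup.
Singular value automata and approximate minimization.
\emph{Mathematical Structures in Computer Science}, 29(9):1444--1478, 2019.
arXiv:1711.05994.

\bibitem{br11}
J.~Berstel and C.~Reutenauer.
\emph{Noncommutative Rational Series with Applications}.
Cambridge University Press, 2011.

\bibitem{dkn20}
G.~De las Cuevas, A.~Klingler, and T.~Netzer.
Approximate tensor decompositions: disappearance of many separations.
arXiv:2004.10219, 2020.

\bibitem{de08}
F.~Denis and Y.~Esposito.
On rational stochastic languages.
\emph{Fundamenta Informaticae}, 86, 2008.

\bibitem{glasser19}
I.~Glasser, R.~Sweke, N.~Pancotti, J.~Eisert, and J.~I. Cirac.
Expressive power of tensor-network factorizations for probabilistic modeling.
In \emph{NeurIPS}, 2019.

\bibitem{grafakos}
L.~Grafakos.
\emph{Classical Fourier Analysis}. Third edition, Springer, 2014.

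\bibitem{hirschman}
I.~I. Hirschman, Jr.
A convexity theorem for certain groups of transformations.
\emph{Journal d'Analyse Math\'ematique}, 2:209--218, 1952/53.

\bibitem{kjs15}
A.~Kulesza, N.~Jiang, and S.~Singh.
Low-rank spectral learning with weighted loss functions.
In \emph{AISTATS}, 2015.

\bibitem{krs14}
A.~Kulesza, N.~R. Rao, and S.~Singh.
Low-rank spectral learning.
In \emph{AISTATS}, 2014.

\bibitem{kn97}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{lpr22}
C.~Lacroce, P.~Panangaden, and G.~Rabusseau.
Towards an AAK theory approach to approximate minimization in the multi-letter case.
arXiv:2206.00172, 2022.

\bibitem{pisier92}
G.~Pisier.
Interpolation between $H^p$ spaces and non-commutative generalizations.~I.
\emph{Pacific Journal of Mathematics}, 155(2):341--368, 1992.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:rounding}}\label{sec:appendix}

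The lemma is trivial if $g$ vanishes on $\Sigma^{\le T}$. Otherwise, rescale
$\varphi$ so that $\sum_{|x|\le T}\varphi(g(x))=1$. Put
\[
\delta=\frac{\zeta}{20(T+1)}\enspace,\qquad
\Lambda=\frac{1+\delta}{(1-\delta)^2}\enspace,\qquad
\nu=\frac{\zeta}{4|\Sigma^{\le T}|}\enspace.
\]
Then $\Lambda\le e^{4\delta}$, and so $\Lambda^{T+1}\le e^{\zeta/5}<3/2$.

For $0\le j\le T$, let $V_j$ be the row space of $\mat H_g$ restricted to the
columns in $\Sigma^{\le T-j}$. Its dimension is at most $r$. For $v\in V_j$ put
$\Psi(v)=\sum_{|s|\le T-j}\varphi(v(s))$. If $j<T$, the function
$\sigma^{-1}v:s\mapsto v(\sigma s)$ belongs to $V_{j+1}$, and
\begin{equation}\label{eq:recursion}
\Psi(v)=\varphi(v(\lambda))+\sum_{\sigma\in\Sigma}\Psi(\sigma^{-1}v)\enspace.
\end{equation}

\emph{The states.} Call $b$ a \emph{level} if $b=\nu(1+\delta)^n\le2$ for some
integer $n\ge0$. There are $O((T/\zeta)^2\log(2k))$ levels. For each level, the set
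$B=\{v\in V_j:\Psi(v)\le b\}$ is the unit ball of a norm on $V_j$. A maximal
$\delta$-separated subset $S$ of $B$ has at most $(3/\delta)^r$ points, by comparing
volumes, and it satisfies $B\subseteq S+\delta B$. Iterating this inclusion shows
that $B$ lies in the convex hull of $(1-\delta)^{-1}S$. By the hypothesis on
$\varphi$, every point $v'$ of $(1-\delta)^{-1}S$ has
$\Psi(v')\le(1-\delta)^{-2}b$.

Let $Q_j$ be the union of the sets $(1-\delta)^{-1}S$ over all levels. Together the
sets $Q_j$ have at most $(CT/\zeta)^{r+3}\log(2k)$ points. Suppose that $v\in V_j$
and $\Psi(v)\le3/2$. The least level $b\ge\Psi(v)$ is at most
$(1+\delta)\max\{\Psi(v),\nu\}$. Hence $v$ is a convex combination of points
$v'\in Q_j$ satisfying
\begin{equation}\label{eq:round}
\Psi(v')\le\Lambda\max\{\Psi(v),\nu\}\enspace.
\end{equation}
Fix one such combination for each $v$. To \emph{round} $v$ is to draw $v'$ according
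to its coefficients.

\emph{The evaluator.} The initial state $v_\lambda$ is obtained by rounding the
restriction of $g$ to $\Sigma^{\le T}$. On reading $\sigma$ in state $v_x$, the
evaluator rounds $\sigma^{-1}v_x$ to obtain $v_{x\sigma}$. The label of a state $v$
is $v(\lambda)$. By \eqref{eq:recursion} and \eqref{eq:round}, every run satisfies
$\Psi(v_x)\le\Lambda^{|x|+1}<3/2$, so all these roundings are defined. We discard
the states that cannot be reached. Rounding preserves expectations, so induction on
$|x|$ gives $\E\,v_x(s)=g(xs)$. In particular $\E\,\tilde g(x)=g(x)$.

\emph{The estimate.} Define
\[
D_j=\sum_{|x|<j}\E\,\varphi(v_x(\lambda))+\sum_{|x|=j}\E\,\Psi(v_x)\enspace.
\]
From \eqref{eq:recursion} and \eqref{eq:round} we get $D_0\le\Lambda(1+\nu)$ and
$D_{j+1}\le\Lambda(D_j+\nu k^{j+1})$. Therefore
\[
\sum_{|x|\le T}\E\,\varphi(\tilde g(x))=D_T
\le\Lambda^{T+1}\big(1+\nu|\Sigma^{\le T}|\big)
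\le e^{\zeta/5}(1+\zeta/4)\le1+\zeta\enspace,
\]
as required. \qed

\end{document}
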